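\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\xbf}{\mathbf{x}}
\newcommand{\wbf}{\mathbf{w}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\abf}{\mathbf{a}}
\newcommand{\bbf}{\mathbf{b}}
\newcommand{\gammabar}{\overline{\gamma}}
\newcommand{\etilde}{\widetilde{e}}
\newcommand{\mubar}{\overline{\mu}}
\newcommand{\wbftilde}{\widetilde{\wbf}}
\newcommand{\Kup}{\mathcal{K}_{\rm up}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A Pythagorean Proof of the Robustness of the\\
Data-Selective Volterra NLMS Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharafi and Maarefparvar showed that the data-selective Volterra normalized
least-mean-square (DS-VNLMS) algorithm is $l_2$-stable for every choice of its
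parameters. Their analysis rests on a local energy inequality. In this paper,
we prove that inequality, in its strict form and under the same hypotheses,
from the Pythagorean theorem alone. We append one entry to the scaled input
vector to make it a unit vector. An update then changes a single coordinate,
exchanging the noiseless error for the noise. No square is expanded or
completed. Moreover, the appended entry gives the exact gap in the inequality,
and the monotonicity properties for unknown and known noise bounds follow
from it in a few lines.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Adaptive Volterra filters identify nonlinear systems online, but they have
many coefficients, so each update is expensive. The data-selective Volterra
normalized least-mean-square (DS-VNLMS) algorithm saves work by following the
set-membership rule~\cite{Gollamudi}: it updates only when the output error
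exceeds a threshold. The main theorem of Sharafi and
Maarefparvar~\cite[Theorem~1]{Sharafi} is an energy inequality for one
iteration of this algorithm, and summing it gives $l_2$-stability. The linear
counterpart is due to Yazdanpanah, Lima, and Diniz~\cite{Yazdanpanah}.
Bounds of this kind for gradient filters go back
to~\cite{CesaBianchi,Hassibi,SayedRupp96}.

We know of two established routes to the inequality. The direct route, taken
in~\cite{Sharafi,Yazdanpanah}, expands the squared norm of the updated
deviation, completes a square to remove the cross term, and determines the
sign of the remainder. The other starts from the energy conservation relation
of Sayed and Rupp~\cite{SayedRupp95,SayedBook}. This relation involves the
{\it a posteriori} error, which must then be eliminated by a second
inequality.

In this work, we lengthen the input vector by one entry, after which the
Pythagorean theorem suffices. Both ingredients have precedents. The
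Pythagorean step is the unit step-size case of the energy conservation
relation, which is the closest earlier argument, and it is also familiar from
the Kaczmarz method with noise~\cite{Needell}. Enlarging a space so that a
contraction preserves length is the idea of dilation~\cite{Halmos}; related
isometries are applied to relaxed projections in~\cite{Jorgensen}. Extra
coordinates are also used to absorb margin violations in the analysis of the
perceptron~\cite{Freund}. Our contribution is to let the extra entry absorb
the step-size and the regularization. We have not seen the robustness
inequality proved in this way.

Sections~\ref{sec:Volterra} and~\ref{sec:criterion} fix the model and the
meaning of robustness. Section~\ref{sec:robustness} contains the proof and
its consequences. Section~\ref{sec:example} works through one update, and
Section~\ref{sec:conclusions} concludes.

{\it Notation:} All quantities are real. Boldface letters are column vectors,
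$(\cdot)^T$ is transposition, and $\|\cdot\|$ is the Euclidean norm.

\section{A short review of the Volterra model}\label{sec:Volterra}

A truncated Volterra series of order $P$ and memory $N$ is a linear
combination of the products
\begin{align*}
x(k-l_1)\cdots x(k-l_p),\qquad
1\leq p\leq P,\quad 0\leq l_1\leq\cdots\leq l_p\leq N,
\end{align*}
where $x(k)$ is the input signal. Collect these products in $\xbf(k)$ and the
kernels of the unknown system in $\wbf_*$. With measurement noise $n(k)$, the
desired signal is
\begin{align}
d(k)=\wbf_*^T\xbf(k)+n(k). \label{eq:model}
\end{align}
The analysis uses only~\eqref{eq:model}. Thus $\xbf(k)$ may be any vector,
including the null vector.

\section{Robustness criterion}\label{sec:criterion}

Let $\wbf(k)$ be the estimate of $\wbf_*$ at iteration $k$. Write
$\wbftilde(k)=\wbf_*-\wbf(k)$ for the deviation and
$\etilde(k)=\wbftilde^T(k)\xbf(k)$ for the noiseless error. The error observed
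by the filter is then
\begin{align}
e(k)=d(k)-\wbf^T(k)\xbf(k)=\etilde(k)+n(k). \label{eq:error}
\end{align}
A run of $K$ iterations maps the disturbances $\wbftilde(0)$ and $\{n(k)\}$ to
the errors $\wbftilde(K)$ and $\{\etilde(k)\}$. Robustness, or
$l_2$-stability, means that the energy of the errors is at most a fixed
multiple of the energy of the disturbances, whatever the data. As in the
bounds of~\cite{Sharafi,Yazdanpanah}, each sample is weighted by the normalized
step-size of its iteration, and the multiple is one.

\section{Robustness of the DS-VNLMS algorithm}\label{sec:robustness}

We first state the recursion, then prove the local bound, and finally sum it
to obtain the global bound.

Fix a threshold $\gammabar>0$ and a regularization parameter $\delta>0$. If
$|e(k)|\leq\gammabar$, the DS-VNLMS algorithm keeps $\wbf(k+1)=\wbf(k)$. If
$|e(k)|>\gammabar$, it performs the update
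\begin{align}
\wbf(k+1)=\wbf(k)+\lambda(k)e(k)\xbf(k),\qquad
\lambda(k)=\frac{\mubar(k)}{\alpha(k)}, \label{eq:update}
\end{align}
where $\mubar(k)=1-\gammabar/|e(k)|$ and $\alpha(k)=\|\xbf(k)\|^2+\delta$.
By these definitions, every update has
\begin{align}
\lambda(k)>0,\qquad \lambda(k)\|\xbf(k)\|^2<\mubar(k)<1. \label{eq:short}
\end{align}
The following is Theorem~1 of~\cite{Sharafi}, where the two cases are written
as $f(e(k),\gammabar)=0$ and $f(e(k),\gammabar)=1$.

\begin{thm}[Local robustness]\label{thm:local}
If $|e(k)|\leq\gammabar$, then $\|\wbftilde(k+1)\|^2=\|\wbftilde(k)\|^2$.
If $|e(k)|>\gammabar$, then
\begin{align}
\|\wbftilde(k+1)\|^2+\lambda(k)\etilde^2(k)
<\|\wbftilde(k)\|^2+\lambda(k)n^2(k). \label{eq:local}
\end{align}
\end{thm}

\begin{proof}
In the first case the estimate does not move. In the second, drop the index
$k$ from $\lambda,\xbf,e,\etilde,n$. By~\eqref{eq:short}, we can append an
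entry $s>0$ to $\sqrt{\lambda}\,\xbf$ to obtain a unit vector $\ubf$. Put
\begin{align*}
\ubf=\begin{bmatrix}\sqrt{\lambda}\,\xbf\\ s\end{bmatrix},\qquad
\abf=\begin{bmatrix}\wbftilde(k)\\ 0\end{bmatrix},\qquad
\bbf=\abf-\sqrt{\lambda}\,e\,\ubf
\overset{\eqref{eq:update}}{=}
\begin{bmatrix}\wbftilde(k+1)\\ -\sqrt{\lambda}\,es\end{bmatrix}.
\end{align*}
The vectors $\abf$ and $\bbf$ differ only in their coordinates along $\ubf$,
which are $\sqrt{\lambda}\,\etilde$ and
$\sqrt{\lambda}(\etilde-e)=-\sqrt{\lambda}\,n$. By the Pythagorean theorem,
their common component orthogonal to $\ubf$ has squared length
\begin{align}
\|\bbf\|^2-\lambda n^2=\|\abf\|^2-\lambda\etilde^2. \label{eq:pythagoras}
\end{align}
Now $\|\abf\|=\|\wbftilde(k)\|$, while $\|\bbf\|>\|\wbftilde(k+1)\|$ because
the last entry of $\bbf$ is nonzero.
\end{proof}

In words, the padded filter is an unregularized NLMS filter with unit
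step-size. It gives up the energy $\lambda\etilde^2$ and receives the energy
$\lambda n^2$. The real filter ends with less, because it discards the last
coefficient.

Let us compare this with the two routes of Section~\ref{sec:introduction}.
Both are elementary, and the direct one can also be written in a few lines, so
the saving lies in the calculations that disappear. The direct route needs the
expansion of $\|\wbftilde(k)-\lambda e\xbf\|^2$, the substitution
$2e\etilde=e^2+\etilde^2-n^2$, and the collection of the leftover terms into a
product of known sign. Here no cross term arises, and the leftover is the
square of one entry of a vector. The energy conservation route applies the
Pythagorean theorem along $\xbf$ and obtains, with $t=\lambda\|\xbf\|^2$,
\begin{align*}
\|\wbftilde(k+1)\|^2+\frac{\etilde^2}{\|\xbf\|^2}
=\|\wbftilde(k)\|^2+\frac{\big((1-t)\etilde-tn\big)^2}{\|\xbf\|^2}.
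\end{align*}
To reach~\eqref{eq:local}, it must still bound the last numerator by
$(1-t)\etilde^2+tn^2$, exclude equality in that bound, and treat
$\xbf=\mathbf{0}$ separately. The appended entry removes all three steps.

\begin{cor}[Global robustness]\label{cor:global}
Let $\Kup$ be the set of $k\in\{0,\ldots,K-1\}$ with $|e(k)|>\gammabar$.
If $\Kup$ is nonempty, then
\begin{align}
\frac{\|\wbftilde(K)\|^2+\sum_{k\in\Kup}\lambda(k)\etilde^2(k)}
{\|\wbftilde(0)\|^2+\sum_{k\in\Kup}\lambda(k)n^2(k)}<1. \label{eq:global}
\end{align}
\end{cor}

\begin{proof}
Add the relations of Theorem~\ref{thm:local} for $k=0,\ldots,K-1$. The
intermediate deviations cancel, and at least one relation is strict. Hence the
denominator exceeds the numerator, which is nonnegative.
\end{proof}

The hypothesis on $\Kup$ is left implicit in~\cite[Corollary~1]{Sharafi}. It
is necessary, since without updates the numerator and the denominator are
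equal.

\subsection{Behavior of $\{\|\wbftilde(k)\|^2\}$ with unknown noise bound}

By~\eqref{eq:pythagoras}, the two sides of~\eqref{eq:local} differ by exactly
$\lambda e^2s^2$, the energy of the discarded entry. By~\eqref{eq:short}, we
have $s^2=1-\lambda\|\xbf\|^2>1-\mubar=\gammabar/|e|$, so
$e^2s^2>\gammabar|e|>\gammabar^2$. Every update therefore satisfies
\begin{align}
\|\wbftilde(k+1)\|^2-\|\wbftilde(k)\|^2
<\lambda(k)\big(n^2(k)-\etilde^2(k)-\gammabar^2\big). \label{eq:gap}
\end{align}

\begin{cor}\label{cor:decreasing}
An update with $n^2(k)\leq\etilde^2(k)+\gammabar^2$ gives
$\|\wbftilde(k+1)\|^2<\|\wbftilde(k)\|^2$.
\end{cor}

\begin{proof}
The right-hand side of~\eqref{eq:gap} is nonpositive.
\end{proof}

This contains~\cite[Corollary~2]{Sharafi}, which assumes
$n^2(k)\leq\etilde^2(k)$. It also shows that the deviation can grow only when
$|n(k)|>\gammabar$. So, if $n(k)$ is zero-mean Gaussian with variance
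$\sigma_n^2>0$ and $\gammabar=\sqrt{\tau\sigma_n^2}$ for a constant $\tau>0$,
then
\begin{align}
\mathbb{P}\big[\|\wbftilde(k+1)\|^2>\|\wbftilde(k)\|^2\big]
\leq\mathbb{P}\big[|n(k)|>\gammabar\big]
={\rm erfc}\big(\sqrt{\tau/2}\big), \label{eq:probability}
\end{align}
where ${\rm erfc}$ is the complementary error function. The same value is
obtained in~\cite{Sharafi} by modeling $e(k)$ as Gaussian with variance
$\sigma_n^2$ after convergence. The bound~\eqref{eq:probability} needs no model
for $e(k)$ and holds at every iteration.

\subsection{Behavior of $\{\|\wbftilde(k)\|^2\}$ with known noise bound}

For noise bounded by $C$, Theorem~2 and Corollary~3 of~\cite{Sharafi} give
monotonicity when $\gammabar\geq2C$. The discarded entry yields it for
$\gammabar\geq C$, which is the classical condition in linear set-membership
filtering~\cite{Gollamudi}.

\begin{thm}[Strong local and global robustness]\label{thm:strong}
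If $|n(k)|\leq C\leq\gammabar$ for all $k$, then $\{\|\wbftilde(k)\|^2\}$ is
nonincreasing. Moreover, $\|\wbftilde(K)\|^2=\|\wbftilde(0)\|^2$ if and only if
$\Kup$ is empty.
\end{thm}

\begin{proof}
By Corollary~\ref{cor:decreasing}, each update strictly reduces
$\|\wbftilde(k)\|^2$. The other iterations leave it unchanged.
\end{proof}

No smaller threshold gives this guarantee. Indeed, if $\gammabar<C$, the data
$\wbf(0)=\wbf_*$, $\xbf(0)\neq\mathbf{0}$, and $n(0)=C$ cause an update that
moves the estimate away from $\wbf_*$.

\subsection{Time-varying threshold}

The proof of Theorem~\ref{thm:local} concerns a single iteration. Hence the
theorem and both corollaries remain valid for any positive thresholds
$\gammabar(k)$, even if they depend on the data. Theorem~\ref{thm:strong}
remains valid provided that $\gammabar(k)\geq C$ for all $k$.

\section{Numerical example}\label{sec:example}

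We illustrate the proof with one update in exact arithmetic. Take $P=2$,
$N=0$, and $x(k)=1$, so that $\xbf(k)=[1~~1]^T$. Let
$\wbftilde(k)=[5~~2]^T$, $n(k)=2$, $\gammabar=9/10$, and $\delta=1/40$. Then
$\etilde(k)=7$, $e(k)=9$, $\lambda(k)=4/9$, and
\begin{align*}
\ubf=\tfrac13[2~~2~~1]^T,\qquad \abf=[5~~2~~0]^T,\qquad
\bbf=\abf-6\ubf=[1~~{-2}~~{-2}]^T.
\end{align*}
The coordinates of $\abf$ and $\bbf$ along $\ubf$ are $14/3$ and $-4/3$, and
both sides of~\eqref{eq:pythagoras} equal $65/9$. Inequality~\eqref{eq:local}
reads $241/9<277/9$. Its gap is $4$, the square of the last entry of $\bbf$.

\section{Conclusions}\label{sec:conclusions}

In this paper, the local robustness of the DS-VNLMS algorithm has been reduced
to the Pythagorean theorem in one more dimension. The padded update obeys an
exact energy balance, and deleting the extra entry gives the strict
inequality. The global bound follows by summation. Finally, the size of the
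deleted entry shows that an update can worsen the estimate only when the
magnitude of the noise exceeds the threshold.

\end{document}
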